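# Horizon-Free Sample Bounds for Capacitated Stochastic Inventory Control Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the capacitated inventory control problem over $T$ periods, with independent demands that are known only through samples. Cheung and Simchi-Levi proved that the Sample Average Approximation (SAA) method is $(1+\epsilon)$-optimal with $\tilde O(T^6/\epsilon^2)$ samples per period. They asked whether a distribution-dependent analysis can improve this bound.

We show that the dependence on $T$ disappears when the dispersion of each demand is at most a constant multiple of the spread of every later demand. In that case $O(1/\epsilon^2)$ samples per period give expected relative error $\epsilon$, for arbitrary capacities and mean demands, and without bounded supports. A polynomial time variant is $(1+\epsilon)$-optimal with probability $1-\delta$ using $O(\epsilon^{-2}\log(2/\delta))$ samples per period.

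For log-concave demands, the bound for SAA improves to $O(\epsilon^{-1}\log^2(2/\epsilon))$. With no condition on the spreads it is $O(T/\epsilon)$, and we prove that this is optimal up to a logarithmic factor.

## 1 Introduction

This paper concerns the capacitated stochastic inventory control problem. A firm replenishes one product over $T$ periods, and each order is limited by a known capacity. Leftover stock and unmet demand are carried forward at linear costs. The demands are independent, and their distributions may change over time.

The firm has samples of each demand in place of its distribution. The *Sample Average Approximation (SAA) method* solves the dynamic program defined by the empirical distributions and applies the resulting policy to the real system.

The main theorem of Cheung and Simchi-Levi [CS19] bounds the number of samples that this method needs. For fixed cost ratios, the bound is of order $T^6\epsilon^{-2}\log(T/\delta)$ per period. Their simulations indicate that far fewer samples suffice. They close by asking whether the distribution-dependent newsvendor analysis of Levi et al. [LPU15] can improve the bound.

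We give distribution-dependent bounds that remove the dependence on $T$ and, for log-concave demands, reduce the power of $1/\epsilon$ from two to one. The relevant parameter is a ratio $\Lambda$, defined in §2.3, which measures how far the dispersion of demand can *fall* over time. It does not involve the mean demands or the capacities. The table omits constants and cost ratios.

| Result | Demands | Guarantee | Samples per period |
|---|---|---|---|
| [CS19] | finite mean | probability $1-\delta$ | $T^6\epsilon^{-2}\log(T/\delta)$ |
| Theorem 2.2 | ratio $\Lambda$ | expectation | $\Lambda^6\epsilon^{-2}$ |
| Theorem 2.4 | ratio $\Lambda$ | probability $1-\delta$ | $\Lambda^6\epsilon^{-2}\log(2/\delta)$ |
| Theorem 2.3 | log-concave | expectation | $\epsilon^{-1}\min\{T,\Lambda^2\log^2(2\Lambda/\epsilon)\}$ |
| Theorem 2.5 | log-concave | lower bound | $T/(\epsilon\log T)$ |

Two qualifications apply. First, our bounds are not distribution-free, and the bound of [CS19] can be smaller when $\Lambda$ is very large. Theorem 2.5 shows that no distribution-free bound can be free of $T$. Second, our guarantees for SAA itself hold in expectation over the samples. The logarithmic dependence on $\delta$ uses an additional validation step.

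### 1.1 Literature Review

Levi et al. [LRS07] obtained polynomial sample bounds for relative error in the uncapacitated model. The paper [CS19] treats capacities and analyzes SAA directly. Halman [Hal20] covers more general dynamic programs, given a lower bound on the atoms of the demand distributions.

The closest work on the horizon is by Xie et al. [XMX24]. For bounded demands and no capacities, they show that $N$ sample paths give an *additive* error of $O(N^{-1/2})$ per period, independently of $T$. Qin et al. [QSZ26] prove a matching lower bound. Han et al. [HFZZ26] recover the rate up to logarithms through the derivatives of the dynamic program, and also give lower bounds and results for censored data.

If the spreads are bounded below, these additive bounds imply relative ones in the uncapacitated model. Their proofs use the fact that inventory stays in a bounded range. This fails under capacities: when capacity equals mean demand, the backlog typically grows like $\sqrt t$. We know of no earlier horizon-free relative guarantee for the capacitated model.

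Fast rates are well understood for the newsvendor problem; see [LPU15] and the survey [CM24]. Zhang et al. [ZGWZ25] give sample bounds for infinite-horizon series systems. Chen et al. [CHZ24] obtain $\tilde O(1/\epsilon)$ bounds for policy gradient methods in uncapacitated models under density conditions. Their error is additive, and their bounds are polynomial in $T$.

### 1.2 Our Approach

The analysis in [CS19] is of first order: it bounds the distance between the empirical and true derivatives of the cost-to-go functions. We do not compare these derivatives. We bound the effect of each period's samples by the *curvature* of the empirical cost-to-go function.

The main new step is Lemma 3.2. The curvature can be large when capacity is tight, but its sum over the horizon is bounded by a multiple of the optimal cost. Informally, a system that remembers an estimation error for a long time also accumulates demand noise for a long time, and so it is expensive to operate.

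Several tools are borrowed:

- The use of stability to control overfitting goes back to [BE02], and Appendix D uses an integration by parts in the manner of [Ste81].
- The backward chain in Appendix B is a dual process in the sense of [Sie76].
- Its anti-concentration follows Erdős's antichain proof of the Littlewood–Offord inequality [Erd45], with the two-point mixture familiar from the Kolmogorov–Rogozin inequality.
- The sparsification in §4 is that of [CS19], and the validation uses the standard median of means.

Section 2 states the model and results. Section 3 analyzes SAA, §4 gives the approximation scheme, and §5 explains the lower bound. Section 6 concludes, and the proofs follow in the appendices.

## 2 Problem Model and Our Contributions

### 2.1 The Data-driven Capacitated Inventory Control Model

The initial inventory $x_1$ is given. In period $t$, the firm chooses $y_t\in[x_t,x_t+B_t]$, where $B_t\in[0,\infty]$. The inventory then becomes $x_{t+1}=y_t-D_t$, and the firm pays $c_t(x_{t+1})$, where
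$$c_t(x)=h_t\max\{x,0\}+b_t\max\{-x,0\},\qquad h_t,b_t>0.$$
The demands $D_t$ are independent with finite means. The data consist of $N_t$ samples $d_t^1,\dots,d_t^{N_t}$ of each $D_t$, independent of one another and of the demands faced later. We write $\hat D_t$ for a uniform draw from the samples of period $t$.

The costs enter our sample bounds through
$$\bar c_t=\max_{s\ge t}(h_s+b_s),\qquad \kappa=\max_t\frac{\bar c_t}{\min\{h_t,b_t\}}\ge2 .$$
For constant or discounted costs, $\kappa=(h+b)/\min\{h,b\}$. We also put $\underline c=\min_t\min\{h_t,b_t\}$.

### 2.2 Modified Base Stock Policies

The modified base stock policy $R=(R_1,\dots,R_T)$ chooses
$$y_t=\phi_t(x_t):=\operatorname{med}(x_t,\,R_t,\,x_t+B_t),$$
where med is the median of three numbers. The map $\phi_t$ has slope $0$ on $(R_t-B_t,R_t)$ and slope $1$ elsewhere. Let $J(R)$ be the expected total cost. It is classical that the cost-to-go functions are convex, and that some modified base stock policy $R^*$ attains the optimal cost $\mathrm{OPT}$; see [CS19, §2.2].

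The SAA method sets $\hat V_{T+1}=0$ and computes
$$G_t=c_t+\hat V_{t+1},\qquad \hat U_t(y)=\frac1{N_t}\sum_iG_t(y-d_t^i),\qquad \hat V_t(x)=\min_{x\le y\le x+B_t}\hat U_t(y).$$
It returns the smallest minimizer $\hat R_t$ of each $\hat U_t$. The corresponding ordering maps are denoted by $\hat\phi_t$. Writing $g_t,\hat u_t,\hat v_t,c_t'$ for right derivatives, we have
$$
\begin{aligned}
g_t&=c_t'+\hat v_{t+1},& \hat u_t(y)&=\frac1{N_t}\sum_ig_t(y-d_t^i),\\
\hat R_t&=\min\{y:\hat u_t(y)\ge0\},& \hat v_t(x)&=\operatorname{med}\big(\hat u_t(x),0,\hat u_t(x+B_t)\big).
\end{aligned}\tag{2.1}
$$
When $B_t=\infty$, the last argument is the limit of $\hat u_t$ at $+\infty$.

### 2.3 Main Results

Fix $p\in(0,1/4]$. The letter $C$ denotes positive constants that depend only on $p$, and $C_q$ may also depend on $q$. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

**Definition 2.1.** The *spread* $S_t$ is the largest $S\ge0$ such that $\mathbb P[D_t\le a]\ge p$ and $\mathbb P[D_t\ge a+S]\ge p$ for some $a$. We put $\sigma_t=\min_{s\ge t}S_s$, and let $\mu_t$ be a median of $D_t$.

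For $p=1/4$, the spread is the interquartile range. We assume that all spreads are positive, which holds for small enough $p$ whenever no demand is deterministic. Define
$$\tau_t(r)=\mathbb P\big[|D_t-\mu_t|>r\sigma_t\big],$$
$$\omega_t(N)=\frac1{\sqrt N}+\int_0^\infty\min\{r^2,T\}\,\min\Big\{\tau_t(r),\sqrt{\tau_t(r)/N}\Big\}\,dr .$$
Since $D_t$ has a finite mean, $\omega_t(N)\to0$ as $N\to\infty$.

**Theorem 2.2.** *There is a constant $C$ such that, if $C\kappa\,\omega_t(N_t)\le\epsilon$ for all $t$, then*
$$\mathbb E J(\hat R)\le(1+\epsilon)\,\mathrm{OPT}.\tag{2.2}$$
*In particular, suppose that for some $\Lambda\ge1$,*
$$\big(\mathbb E|D_t-\mu_t|^q\big)^{1/q}\le\Lambda\sigma_t\quad\text{for all }t.\tag{2.3}$$
*If $q>6$, then $N_t\ge C_q\kappa^2\Lambda^6/\epsilon^2$ suffices. If $3<q<6$, then $N_t\ge C_q(\kappa\Lambda^3/\epsilon)^{q/(q-3)}$ suffices. These sample sizes do not depend on $T$, the capacities, the mean demands or $x_1$.*

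For example, $\Lambda$ is a constant for Poisson demands with means in $[\lambda,4\lambda]$, uniformly over $\lambda\ge1$. It is also a constant for normal demands with arbitrary means and nondecreasing variances. The order $\epsilon^{-2}$ is already necessary for $T=1$ and $\Lambda=1$, by the two-point instances with $h=b$ in the proof of [CS19, Theorem 2.5].

Log-concave demands admit a faster rate.

**Theorem 2.3.** *Suppose that each $D_t$ has a log-concave density, and let $\Lambda_t=S_t/\sigma_t$. Then (2.2) holds whenever, for all $t$,*
$$N_t\ge\frac{C\kappa}{\epsilon}\,\min\Big\{T-t+1,\ \Lambda_t^2\log^2\frac{\kappa\Lambda_t}{\epsilon}\Big\}.$$

Since $J(\hat R)\ge\mathrm{OPT}$, replacing $\epsilon$ by $\epsilon\delta$ in either theorem makes SAA $(1+\epsilon)$-optimal with probability $1-\delta$. The next result has logarithmic dependence on $\delta$. It also avoids solving the SAA problem exactly, which is $\#\mathbf P$-hard [CS19].

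**Theorem 2.4.** *Suppose that (2.3) holds with $q=7$ and a known $\Lambda$. There is an algorithm that draws at most $C\kappa^2\Lambda^6\epsilon^{-2}\log(2/\delta)$ samples per period and returns base stocks $R$ with*
$$\mathbb P\big[J(R)\le(1+\epsilon)\mathrm{OPT}\big]\ge1-\delta.$$
*Its number of arithmetic operations is polynomial in $T$, $\bar c_1/\underline c$, $\Lambda$, $1/\epsilon$ and $\log(2/\delta)$.*

Finally, the bound $O(\kappa T/\epsilon)$ in Theorem 2.3 is optimal in all three parameters, up to the factor $\log(\kappa T)$.

**Theorem 2.5.** *Let $p=1/4$, $T\ge2$, $\kappa\ge2$, $\kappa T\ge110$ and $\epsilon\le1/(64\log(\kappa T))$. Suppose that an algorithm returns $(1+\epsilon)$-optimal base stocks with probability at least $3/4$ on every instance with these parameters, nonnegative log-concave demands and $\max_t\Lambda_t\le3T$. Then its sample size satisfies*
$$N_1\ge\frac{\kappa T}{5200\,\epsilon\log(\kappa T)}.$$

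## 3 A Second Order Analysis on the Sample Average Approximation Problem

The proofs of Theorems 2.2 and 2.3 have three parts. In §3.1 we split the excess cost into one estimation error per period. In §3.2 we bound the curvature of $G_t$. In §3.3 we use that bound to control the estimation errors.

### 3.1 Stability and the Cost Decomposition

A *rule* maps the data to base stocks. We call it *stable* if moving every sample of a single period by at most $\Delta$ moves every base stock by at most $\Delta$.

**Lemma 3.1.** *The SAA rule is stable. Under any stable rule, with the other samples and the realized demands fixed, $y_t$ is a $1$-Lipschitz function of $(d_t^1,\dots,d_t^{N_t})$ in the maximum norm.*

The proof is in Appendix A. Let $R$ be the output of a stable rule, and let $(x_t,y_t)$ be its trajectory under the true demands. The costs and states below grow at most linearly in the samples and demands, so they are integrable. Define
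$$\bar U_t(y)=\mathbb E_{D_t}G_t(y-D_t),\qquad e_t=\mathbb E\big[\bar U_t(y_t)-\hat U_t(y_t)\big].$$

Since $\mathbb E\bar U_t(y_t)=\mathbb E[c_t(x_{t+1})+\hat V_{t+1}(x_{t+1})]$, summing over $t$ gives
$$\mathbb EJ(R)-\mathbb E\hat V_1(x_1)=\sum_t\mathbb E\big[\bar U_t(y_t)-\hat V_t(x_t)\big].$$
The empirical cost of the fixed policy $R^*$ is at least $\hat V_1(x_1)$, and its mean is $\mathrm{OPT}$ because the periods are sampled independently. Thus $\mathbb E\hat V_1(x_1)\le\mathrm{OPT}$, and
$$\mathbb EJ(R)-\mathrm{OPT}\le\sum_te_t+\sum_t\mathbb E\big[\hat U_t(y_t)-\hat V_t(x_t)\big].\tag{3.1}$$
For SAA, the last sum is zero.

We also use three elementary bounds, valid for every policy. They follow from the definitions of $S_t$ and $\kappa$, the optimality of the median, and the independence of $y_t$ and $D_t$:
$$
\begin{gathered}
pS_t\le\mathbb E|D_t-\mu_t|\le\mathbb E|x_{t+1}|,\qquad \mathbb E|y_t-\mu_t|\le2\,\mathbb E|x_{t+1}|,\\
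\sum_t\bar c_t\,\mathbb E|x_{t+1}|\le\kappa\,\mathbb EJ(R).
\end{gathered}\tag{3.2}
$$

### 3.2 The Optimal Cost Bounds the Curvature

Induction in (2.1) gives
$$|g_t(z)-g_t(z')|\le\bar c_t(T-t+1)\quad\text{for all }z,z'.\tag{3.3}$$
The next lemma replaces the factor $T-t+1$ by quantities that can be charged to the optimal cost.

**Lemma 3.2.** *Suppose that $N_t\ge17/p$ for all $t$. There are random variables $A_t\ge\sigma_t$, each determined by the samples of the periods after $t$, such that*
$$|g_t(z)-g_t(z')|\le\frac{C\bar c_t}{\sigma_t^2}\big(\sigma_t+|z-z'|\big)\big(A_t+|z|+|z'|\big)\quad\text{for all }z,z',\tag{3.4}$$
$$\sum_t\bar c_t\,\mathbb EA_t\le C\kappa\,\mathrm{OPT}.\tag{3.5}$$

The proof, in Appendix B, expresses the second derivative of $G_t$ through a Markov chain that runs backward in time. Capacities can only push two paths of this chain apart. The chain therefore obeys the anti-concentration bound of a random walk, whatever the capacities and base stocks are.

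### 3.3 Bounding the Estimation Error $e_t$

Both lemmas below concern a stable rule, with $N_s\ge17/p$ for all $s$.

**Lemma 3.3.** *For every $t$,*
$$e_t\le C\,\omega_t(N_t)\,\bar c_t\big(\mathbb EA_t+\mathbb E|x_{t+1}|\big).$$

**Lemma 3.4.** *If $D_t$ has a log-concave density, then*
$$e_t\le\frac C{N_t}\min\big\{T-t+1,\ \Lambda_t^2\log^2(2N_t)\big\}\,\bar c_t\big(\mathbb EA_t+\mathbb E|x_{t+1}|\big).$$

Lemma 3.3 is proved in Appendix C by revealing the samples in decreasing order of distance from the median. Lemma 3.4 is proved in Appendix D. Its factor $1/N_t$ arises because the sensitivities of $y_t$ to the $N_t$ samples sum to at most one. Appendix E combines the lemmas to prove Theorems 2.2 and 2.3.

## 4 A Polynomial Time Approximation Scheme via Sparsification and Validation

The algorithm *Sample*$(\eta)$ of [CS19] runs the recursion (2.1), but rounds each derivative $\hat v_t$ down to a multiple of $\eta$ before continuing. We denote its functions by $\tilde u_t,\tilde v_t$ and its output by $\tilde R$. Our sample bounds survive the rounding.

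**Lemma 4.1.** *Let $\eta=\epsilon\underline c/(24T)$. Under the hypotheses of Theorem 2.2 or Theorem 2.3, $\mathbb EJ(\tilde R)\le(1+\epsilon)\mathrm{OPT}$. The number of arithmetic operations is polynomial in $T$, $\max_tN_t$ and $\bar c_1/\eta$.*

To raise the confidence, we compute several candidates and compare them on fresh data. This requires a bound, free of $T$, on the relative variance of the cost of a policy.

**Lemma 4.2.** *Suppose that (2.3) holds with $q=3$. For any fixed base stocks $R$,*
$$\operatorname{Var}\Big(\sum_tc_t(x_{t+1})\Big)\le C\kappa^2\Lambda^3J(R)^2.$$

**Algorithm 1.**

1. Put $k=\lceil\log_2(2/\delta)\rceil$. Run *Sample* on $k$ independent data sets, with the parameters of Lemma 4.1 for accuracy $\epsilon/8$.
2. Draw $\lceil8\log(2k/\delta)\rceil$ fresh groups of demand paths, each of size $\lceil C\kappa^2\Lambda^3/\epsilon^2\rceil$.
3. Score each candidate by the median, over the groups, of its average cost within a group.
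4. Return a candidate with the lowest score.

The two lemmas are proved in Appendices F and G. Appendix H shows that Algorithm 1 satisfies Theorem 2.4.

## 5 Insights for the Hardness Result

The instance for Theorem 2.5 has one volatile period followed by $T-1$ nearly deterministic periods with little spare capacity. A surplus from the first period is sold at once, while a shortage persists to the end. The first order is then close to the quantile of $D_1$ with upper tail probability $1/(\kappa T)$.

We construct two log-concave densities whose shapes differ only in this tail. They call for different orders, but only about one sample in $\kappa T$ is informative. Appendix I gives the details.

In this instance $\Lambda_1\le3T$. Hence any horizon-free bound for log-concave demands must grow almost linearly in the spread ratio.

## 6 Conclusion

When the dispersion of demand does not fall sharply over time, the number of samples per period needed for near-optimal control is independent of the horizon, however tight the capacities are. For log-concave demands with nondecreasing spreads, $\tilde O(\kappa/\epsilon)$ samples per period suffice.

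We leave two questions open. For log-concave demands, our upper bound is quadratic in the spread ratio and our lower bound is nearly linear. We also have not combined the rate $1/\epsilon$ with a logarithmic dependence on $\delta$.

## A Proof of Lemma 3.1

Take two data sets that differ only in period $t$, by at most $\Delta$ per sample. Call two nondecreasing functions $f_1,f_2$ *close* if
$$f_1(y)\le f_2(y+\Delta)\quad\text{and}\quad f_2(y)\le f_1(y+\Delta)\qquad\text{for all }y.$$

The two recursions agree after period $t$. They therefore share the same $g_t$, and their functions $\hat u_t$ are close. Closeness is preserved by the median operation in (2.1), by adding a common nondecreasing function, and by averaging over common shifts. So the two versions of $\hat u_s$ are close for every $s\le t$. Their first nonnegative points differ by at most $\Delta$, which proves stability.

The median of three numbers is $1$-Lipschitz in the maximum norm. By forward induction, two policies whose base stocks differ by at most $\Delta$ have inventories within $\Delta$ of each other on every demand path. This proves the second claim. ∎

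## B Proof of Lemma 3.2

We write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for probability and expectation given the data.

**Step 1: The backward chain.** Define
$$\psi_r(a)=\begin{cases}a&\text{if }a>\hat R_r,\\ a-B_r&\text{if }a<\hat R_r.\end{cases}$$
At $a=\hat R_r$, an independent coin selects the value $\hat R_r$ with probability
$$\frac{\hat u_r(\hat R_r)}{\hat u_r(\hat R_r)-\hat u_r(\hat R_r-)},$$
and the value $\hat R_r-B_r$ otherwise. The denominator is positive because $\hat u_r$ is a step function that is negative to the left of $\hat R_r$. Consider the chain
$$Z_{r-1}=\psi_r(Z_r+\hat D_r),$$
in which the state $-\infty$ is absorbing.

By (2.1), $\hat v_r(x)=\max\{\hat u_r(x),0\}+\min\{\hat u_r(x+B_r),0\}$. Hence the Stieltjes measure $d\hat v_r$ is the image of $d\hat u_r$ under $\psi_r$, averaged over the coin and restricted to $\mathbb R$. Moreover, $d\hat u_r$ is the convolution of $dg_r$ with the law of $\hat D_r$, and $dg_r=(h_r+b_r)\delta_0+d\hat v_{r+1}$. Backward induction gives, for every bounded interval $I$,
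$$dg_t(I)=\sum_{s=t}^T(h_s+b_s)\,\hat{\mathbb P}[Z_t\in I\mid Z_s=0].\tag{B.1}$$

For $m\ge t$, let $\Phi_{t,m}(z)$ be the inventory at the end of period $m$ when period $t$ ends with inventory $z$, the policy is $\hat R$, and the demands are $\hat D_{t+1},\dots,\hat D_m$. This random map is nondecreasing and $1$-Lipschitz. We have $\hat\phi_r(\psi_r(a))=a$ whenever $\psi_r(a)$ is finite. Therefore
$$Z_m=\Phi_{t,m}(Z_t)\quad\text{whenever }Z_t\text{ is finite}.\tag{B.2}$$

**Step 2: Anti-concentration.** Let $a_r$ attain the spread $S_r$ in Definition 2.1. Call period $r$ *good* if $\hat D_r$ has mass at least $p/2$ on each of $(-\infty,a_r]$ and $[a_r+S_r,\infty)$.

Suppose that $n$ of the periods in $(m,s]$ are good. We claim that for every $a\in\mathbb R$ and every bounded interval $I'$,
$$\hat{\mathbb P}[Z_m\in I'\mid Z_s=a]\le\frac{1+|I'|/\sigma_m}{\sqrt{p(n+1)}}.\tag{B.3}$$

In a good period, $\hat D_r$ can be generated as follows. With probability $p$ the period is *active*. In that case we draw one value from the conditional law on each half-line, and a fair sign chooses between the two. Otherwise we draw from the remaining mass.

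Condition on everything except the signs of the $n'\sim\mathrm{Bin}(n,p)$ active periods. Raising a sign raises that demand by at least $\sigma_m$. Each function $\psi_r(a)-a$ is nondecreasing, so a gap between two finite paths of the chain never shrinks. Consequently, the sign vectors that place $Z_m$ in a given half-open interval of length $\sigma_m$ form an antichain.

By Sperner's theorem, an antichain in $\{-1,1\}^{n'}$ has at most $\binom{n'}{\lfloor n'/2\rfloor}\le2^{n'}/\sqrt{n'+1}$ elements. Also,
$$\mathbb E(n'+1)^{-1/2}\le\big(\mathbb E(n'+1)^{-1}\big)^{1/2}\le\big(p(n+1)\big)^{-1/2}.$$
Covering $I'$ by at most $1+|I'|/\sigma_m$ such intervals proves (B.3).

Over the data, the periods are good independently. By the Chernoff bound, each is good with probability at least $1-2e^{-pN_r/8}\ge3/4$.

Let $k_t$ be the smallest integer that is at least $256/p$ and has the following property: for all $k_t\le k\le T-t$, at least half the periods in $(t+\lfloor k/2\rfloor,t+k]$ are good. By Hoeffding's inequality, a given $k$ violates this with probability at most $e^{-k/16}$. Hence $\mathbb Ek_t\le C$.

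**Step 3: A halving recursion.** Fix $t$ and $z<z'$. Put
$$I=[z,z'],\qquad \ell=\sigma_t+z'-z,\qquad w=|z|+|z'|,$$
$$\pi_k=\sup_{a\in\mathbb R}\hat{\mathbb P}[Z_t\in I\mid Z_{t+k}=a].$$
From now on, $m$ stands for $t+\lfloor k/2\rfloor$.

Let $k_t\le k\le T-t$, set $\lambda=\sigma_m\sqrt{pk}/32$, and start the chain at any $Z_{t+k}=a$. At least $k/4$ periods in $(m,t+k]$ are good. So (B.3) gives
$$\hat{\mathbb P}[|Z_m|\le\lambda]\le\frac2{\sqrt{pk}}+\frac18\le\frac14 .$$
By the Markov property, $\hat{\mathbb P}[Z_t\in I,\ |Z_m|\le\lambda]\le\frac14\pi_{\lfloor k/2\rfloor}$.

Suppose instead that $Z_t\in I$ and $|Z_m|>\lambda$. By (B.2),
$$Z_m\in\Phi_{t,m}(I)\qquad\text{and}\qquad w+|\Phi_{t,m}(0)|>\lambda .$$
The map $\Phi_{t,m}$ is independent of $Z_m$, and $\Phi_{t,m}(I)$ is an interval no longer than $I$. Condition on this map, apply (B.3) again, and use $\sigma_m\ge\sigma_t$. Adding the two cases gives
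$$\pi_k\le\frac14\pi_{\lfloor k/2\rfloor}+\frac{2\ell}{\sigma_t\sqrt{pk}}\Big(\mathbf 1\big[w>\sigma_t\sqrt{pk}/64\big]+\beta_{t,k}\Big),\tag{B.4}$$
where
$$\beta_{t,k}=\hat{\mathbb P}\big[|\Phi_{t,m}(0)|>\sigma_m\sqrt{pk}/64\big].$$

Define
$$A_t=\sigma_tk_t+\sigma_t\sum_{k=1}^{T-t}\frac{\bar c_m}{\bar c_t}\frac{\beta_{t,k}}{\sqrt k},\qquad \Pi=\sum_{k=0}^{T-t}\bar c_{t+k}\pi_k .$$
The variable $A_t$ depends only on the samples after period $t$. We use the inequality
$$\sum_{k\ge1}k^{-1/2}\,\mathbf 1[\sqrt k<u]\le2u\qquad(u\ge0).\tag{B.5}$$

Multiply (B.4) by $\bar c_{t+k}$, use $\bar c_{t+k}\le\bar c_m\le\bar c_t$, and sum over $k$. For $k<k_t$, use $\pi_k\le1$. Each value of $\lfloor k/2\rfloor$ occurs at most twice, and $\ell\ge\sigma_t$. Thus
$$\Pi\le\tfrac12\Pi+C\bar c_t\,\ell\,(w+A_t)/\sigma_t^2 .$$
By (B.1), $g_t(z')-g_t(z)\le\Pi$. This proves (3.4).

**Step 4: Charging to the optimal cost.** Let $(\hat x_t)$ be the trajectory of $\hat R$ from $x_1$ under the empirical demands. Since $\Phi_{t,m}(\hat x_{t+1})=\hat x_{m+1}$, we have
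$$|\Phi_{t,m}(0)|\le|\hat x_{t+1}|+|\hat x_{m+1}|.$$
Put $\rho_{r,k}=\bar c_r\sigma_r\,\hat{\mathbb P}\big[|\hat x_{r+1}|>\sigma_r\sqrt{pk}/128\big]$. Because $\sigma_t\le\sigma_m$ and $\bar c_m\le\bar c_t$,
$$\sigma_t\bar c_m\beta_{t,k}\le\rho_{t,k}+\rho_{m,k}.$$

For fixed $k$, the map $t\mapsto m$ is injective. Using (B.5),
$$\sum_t\bar c_t(A_t-\sigma_tk_t)\le2\sum_{r=1}^T\sum_{k\ge1}\frac{\rho_{r,k}}{\sqrt k}\le C\sum_r\bar c_r\,\hat{\mathbb E}|\hat x_{r+1}|\le C\kappa\hat V_1(x_1).$$
Take expectations. We have $\mathbb E\hat V_1(x_1)\le\mathrm{OPT}$ and $\mathbb Ek_t\le C$. Applying (3.2) to $R^*$ gives $\sum_t\bar c_t\sigma_t\le\kappa\,\mathrm{OPT}/p$. This proves (3.5). ∎

## C Proof of Lemma 3.3

In this appendix and the next, condition on the samples outside period $t$ and on $D_1,\dots,D_{t-1}$. This fixes $G_t$ and $A_t$.

Subtract $\mu_t$ from $D_t$, from its samples and from $y_t$, which leaves all differences $y_t-d$ unchanged. Drop the index $t$. The centered order-up-to level is a function $Y=Y(d^1,\dots,d^N)$, and it is $1$-Lipschitz by Lemma 3.1. Let $e$ be the conditional version of $e_t$.

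Let $F$ and $\hat F$ be the true and empirical distribution functions. Integration by parts gives
$$e=\int_{\mathbb R}\mathbb E\big[g(Y-w)\,(F-\hat F)(w)\big]\,dw .\tag{C.1}$$
Fubini's theorem applies because $g$ is bounded and $\mathbb E|D|<\infty$.

Put $r_0=0$ and $r_j=2^{j-1}\sigma$ for $j\ge1$, and let $\chi_j(d)=d\,\mathbf 1[|d|>r_j]$. Let $\mathcal F_j$ be generated by $\chi_j(d^1),\dots,\chi_j(d^N)$. These $\sigma$-fields decrease in $j$. Define
$$Y_j=Y\big(\chi_j(d^1),\dots,\chi_j(d^N)\big),\qquad F_j(w)=\mathbb E[\hat F(w)\mid\mathcal F_j].$$
Then $|Y-Y_j|\le r_j$ and $F_0=\hat F$. Once $r_j$ exceeds every $|d^i|$, we have $F_j(w)=\mathbb P[D\le w\mid |D|\le r_j]$. So $F_j(w)\to F(w)$ almost surely.

The difference $F_{j+1}(w)-F_j(w)$ has mean zero given $\mathcal F_{j+1}$, and $Y_{j+1}$ is $\mathcal F_{j+1}$-measurable. By bounded convergence, the integrand of (C.1) therefore equals
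$$\sum_{j\ge0}\mathbb E\Big[\big(g(Y-w)-g(Y_{j+1}-w)\big)\big(F_{j+1}-F_j\big)(w)\Big].\tag{C.2}$$

If $|w|>r_{j+1}$, then $\hat F(w)$ is $\mathcal F_{j+1}$-measurable and the $j$th term vanishes. Now let $|w|\le r_{j+1}$. By (3.3) and (3.4), the first factor is bounded in absolute value by the $\mathcal F_{j+1}$-measurable variable
$$L_j=C\bar c\,\min\Big\{T,\ \frac{r_{j+1}}{\sigma^2}\big(A+|Y_{j+1}|+r_{j+1}\big)\Big\}.$$
Since $A\ge\sigma$ and $\mathbb E|Y_{j+1}|\le\mathbb E|Y|+r_{j+1}$,
$$\mathbb EL_j\le C\bar c\,\min\{T,4^j\}\,(A+\mathbb E|Y|)/\sigma .$$

For the second factor, put $\alpha_j=\mathbb P[|D|>r_j]$. Given $\mathcal F_{j+1}$, the variable $F_j(w)$ is an average of $N$ independent variables in $[0,1]$. The $i$th of them takes a fixed value unless $r_j<|d^i|\le r_{j+1}$.

That event has conditional probability either $0$ or $(\alpha_j-\alpha_{j+1})/(1-\alpha_{j+1})\le\alpha_j$. Each variable thus has variance at most $\alpha_j$ and mean absolute deviation at most $2\alpha_j$. Hence
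$$\mathbb E\big[|F_{j+1}(w)-F_j(w)|\ \big|\ \mathcal F_{j+1}\big]\le2\min\big\{\alpha_j,\sqrt{\alpha_j/N}\big\}.$$

Integrating the $j$th term of (C.2) over $|w|\le2^j\sigma$ gives
$$e\le C\bar c\,(A+\mathbb E|Y|)\sum_{j\ge0}2^j\min\{T,4^j\}\min\big\{\alpha_j,\sqrt{\alpha_j/N}\big\}.$$
The term $j=0$ of the sum is at most $N^{-1/2}$. For $j\ge1$ we have $\alpha_j=\tau(2^{j-1})$, so the $j$th term is at most $64$ times the integral in $\omega(N)$ restricted to $[2^{j-2},2^{j-1}]$. The sum is therefore at most $64\,\omega(N)$. Remove the conditioning and apply (3.2). ∎

## D Proof of Lemma 3.4

Keep the conditioning and centering of Appendix C. Let $f$ be the density of $D$, and put $\theta=3S/2$.

**A property of log-concave densities.** The function $Q(u)=f(F^{-1}(u))$ is positive and concave on $(0,1)$; see [Bob96]. Indeed, $Q'(F(w))=(\log f)'(w)$ is nonincreasing. Concavity gives
$$2Q(\tfrac12)\min\{u,1-u\}\le Q(u)\le2Q(\tfrac12)\max\{u,1-u\}.$$
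The upper bound yields $S\ge\int_{1/4}^{3/4}du/Q(u)\ge1/(3Q(\frac12))$. The lower bound then yields
$$\min\{F(w),1-F(w)\}\le\theta f(w).\tag{D.1}$$

Thus $\mathbb P[|D|>r]\le e^{-r/\theta}$. For $w$ in the interior of the support, let $D_w$ have the law of $D$ conditioned on $D>w$ if $w\ge0$, and on $D<w$ otherwise. By (D.1), $|D_w|-|w|$ is stochastically dominated by an exponential variable with mean $\theta$.

**Integration by parts.** Put $H(y,d)=\bar U(y)-G(y-d)$. Then $\mathbb EH(y,D)=0$ for each fixed $y$, and $e=\frac1N\sum_i\mathbb EH(Y,d^i)$.

Fix all samples except $d^i$, and let $y(w)$ be the value of $Y$ when $d^i=w$. For every $d$,
$$H(y(d),d)-H(y(0),d)=\int_0^dy'(w)\big[\mathbb Eg(y(w)-D)-g(y(w)-d)\big]\,dw .$$
The chain rule is valid because $y$ is Lipschitz, and $y'=0$ almost everywhere on the preimage of the countable set of kinks.

Define $\Theta(y,w)=\mathbb E|g(y-D)-g(y-D_w)|$, with $D$ and $D_w$ independent. Integrate the last display over $d\sim F$. Fubini's theorem and (D.1) give
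$$
\begin{aligned}
\mathbb E_{d^i}H(Y,d^i)&\le\int|y'(w)|\min\{F(w),1-F(w)\}\,\Theta(y(w),w)\,dw\\
&\le\theta\,\mathbb E_{d^i}\big[|\partial_iY|\,\Theta(Y,d^i)\big].
\end{aligned}
$$
A function that is $1$-Lipschitz in the maximum norm is differentiable almost everywhere, with $\sum_i|\partial_iY|\le1$. The samples have a density, so
$$e\le\frac\theta N\,\mathbb E\max_i\Theta(Y,d^i).\tag{D.2}$$

**The two bounds.** By (3.3) and (D.2),
$$e\le\theta\bar c\,(T-t+1)/N.$$

For the other bound, (3.4), the exponential tails and $\sigma\le\theta$ give
$$\Theta(y,w)\le C\bar c\,\sigma^{-2}(\theta+|w|)(A+|y|+\theta+|w|).$$
Let $M=\max_i|d^i|$ and $Y^\circ=Y(0,\dots,0)$. Then $|Y|\le|Y^\circ|+M$ and $|Y^\circ|\le\mathbb E|Y|+\mathbb EM$. A union bound gives $\mathbb E(\theta+M)^2\le C\theta^2\log^2(2N)$. Substituting in (D.2),
$$e\le\frac{C\bar c\,\theta^2\log^2(2N)}{\sigma^2N}\,\big(A+\mathbb E|Y|+\theta\big).$$

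Remove the conditioning in both bounds. By (3.2), $\theta$ and $\mathbb E|y_t-\mu_t|$ are each at most $C\,\mathbb E|x_{t+1}|$. Since $\theta/\sigma=3\Lambda_t/2$, the lemma follows. ∎

## E Proofs of Theorems 2.2 and 2.3

If the constants in the theorems are large enough, then $N_t\ge17/p$. Sum Lemma 3.3 or Lemma 3.4 over $t$, and apply (3.2) and (3.5). For every stable rule, this gives
$$\sum_te_t\le\frac\epsilon4\,\mathbb EJ(R).\tag{E.1}$$
For Theorem 2.3, we use here that for $u\ge2$, the quantity $u\log^2(2N)/N$ is below any prescribed constant once $N$ exceeds a large multiple of $u\log^2u$. We take $u=\kappa\Lambda_t^2/\epsilon$.

For SAA, (3.1) and (E.1) give $(1-\epsilon/4)\,\mathbb EJ(\hat R)\le\mathrm{OPT}$. This implies (2.2).

Under (2.3), we have $\tau_t(r)\le\min\{1,(\Lambda/r)^q\}$. With $r_*=\Lambda N^{1/q}$,
$$\omega_t(N)\le\frac{1+\Lambda^3/3}{\sqrt N}+\frac1{\sqrt N}\int_\Lambda^{r_*}r^2(\Lambda/r)^{q/2}\,dr+\int_{r_*}^\infty r^2(\Lambda/r)^q\,dr .$$
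This is at most $C_q\Lambda^3N^{-1/2}$ for $q>6$, and at most $C_q\Lambda^3N^{-(q-3)/q}$ for $3<q<6$. The stated sample sizes follow. ∎

## F Proof of Lemma 4.1

By induction, $\tilde v_t$ is nondecreasing, nonpositive far to the left and nonnegative far to the right. So every $\tilde R_t$ is finite. Rounding down is monotone, and hence preserves the closeness relation of Appendix A. Thus *Sample* is stable, and (E.1) applies.

It remains to bound the last sum in (3.1). Induction in (2.1) gives $0\le\hat u_t-\tilde u_t\le\eta T$, and therefore $\tilde R_t\ge\hat R_t$.

Let $y_t^\circ=\hat\phi_t(x_t)$, so that $y_t^\circ\le y_t$. If $y_t^\circ<y_t$, then $x_t<y_t\le\tilde R_t$. In that case $\tilde u_t<0$, and hence $\hat u_t\le\eta T$, on $[y_t^\circ,y_t)$. In all cases,
$$\hat U_t(y_t)-\hat V_t(x_t)\le\eta T\,(y_t-y_t^\circ).$$

Compare with the empirical trajectory $(\hat x_t)$ of Appendix B. Since $\hat\phi_t$ is $1$-Lipschitz,
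$$y_t-y_t^\circ\le|x_{t+1}-\hat x_{t+1}|+|D_t-\hat D_t|+|x_t-\hat x_t|.$$
We use three facts:

- $x_1=\hat x_1$.
- Averaged over the data, $\hat D_t$ has the law of $D_t$. So $\mathbb E|D_t-\hat D_t|\le2\,\mathbb E|x_{t+1}|$ by (3.2).
- Both $\sum_t\mathbb E|x_{t+1}|$ and $\sum_t\mathbb E|\hat x_{t+1}|$ are at most $\mathbb EJ(\tilde R)/\underline c$. For the second sum, this uses $\mathbb E\hat V_1(x_1)\le\mathrm{OPT}$.

The last sum in (3.1) is therefore at most $6\eta T\,\mathbb EJ(\tilde R)/\underline c=\frac\epsilon4\mathbb EJ(\tilde R)$. With (E.1), we obtain
$$\mathbb EJ(\tilde R)\le\frac{\mathrm{OPT}}{1-\epsilon/2}\le(1+\epsilon)\mathrm{OPT}.$$

The operation count is as in [CS19, Lemma 4.1]. The function $\tilde v_t$ has $O(T\bar c_1/\eta)$ steps, and $\tilde u_t$ has $O(N_tT\bar c_1/\eta)$ steps. Each is computed by sorting its break points and accumulating its jumps. ∎

## G Proof of Lemma 4.2

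For a random variable $X$ with an independent copy $X'$, put
$$M_k(X)=\mathbb E|X-X'|^k,\qquad \Psi(X)=5M_3(X)-M_1(X)M_2(X).$$
Then $\Psi\ge0$ by Hölder's inequality, and $\Psi(x_1)=0$. We follow $\Psi$ through one period, using two independent copies of the system.

**Ordering does not increase $\Psi$.** Let $\Delta=|x_t-x_t'|$ and $M_k=M_k(x_t)$. Ordering reduces the distance between the copies by
$$\zeta=\int_{R_t-B_t}^{R_t}\mathbf 1[E_a]\,da\le\Delta,$$
where $E_a$ is the event that exactly one of $x_t,x_t'$ exceeds $a$. If $E_a$ has positive probability, then
$$\mathbb E[\Delta^2\mid E_a]=\operatorname{Var}(x_t\mid x_t\le a)+\operatorname{Var}(x_t\mid x_t>a)+\big(\mathbb E[x_t\mid x_t>a]-\mathbb E[x_t\mid x_t\le a]\big)^2 .$$
By the law of total variance, this is at least $\operatorname{Var}(x_t)=M_2/2$. Integrating over $a$ gives $M_2\,\mathbb E\zeta\le2\,\mathbb E[\Delta^2\zeta]$.

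Ordering reduces $M_3$ by at least $\mathbb E[\Delta^2\zeta]$. Since $2M_1\Delta\le M_2+\Delta^2$, it reduces $M_1M_2$ by at most
$$M_2\,\mathbb E\zeta+2M_1\mathbb E[\Delta\zeta]\le2M_2\,\mathbb E\zeta+\mathbb E[\Delta^2\zeta]\le5\,\mathbb E[\Delta^2\zeta].$$
Hence $\Psi(y_t)\le\Psi(x_t)$.

**The effect of demand.** Let $u=y_t-y_t'$ and $\xi=D_t'-D_t$. The variable $\xi$ is symmetric and independent of $u$, and $\mathbb P[|\xi|\ge\sigma_t]\ge2p^2$.

Put $a_t=M_1(x_{t+1})$ and $v_t=M_2(x_{t+1})$. By symmetry, $a_t=\mathbb E\max\{|u|,|\xi|\}$. Therefore $a_t\ge2p^2\sigma_t$ and
$$a_t-M_1(y_t)\ge p^2\sigma_t\,\mathbb P[|u|\le\sigma_t/2].$$

With probability at least $1/2$, the variable $y_t$ lies within $2M_1(y_t)$ of its mean. Cover that range by $n\le1+8M_1(y_t)/\sigma_t$ disjoint intervals of length $\sigma_t/2$. By the Cauchy–Schwarz inequality, both copies lie in the same interval with probability at least $1/(4n)$. It follows that
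$$a_t-M_1(y_t)\ge\frac{\sigma_t^2}{Ca_t}.$$
Since $v_t\ge M_2(y_t)$, demand increases $M_1M_2$ by at least $\sigma_t^2v_t/(Ca_t)$.

For real $u$ and $\xi$,
$$\tfrac12\big(|u+\xi|^3+|u-\xi|^3\big)\le|u|^3+3|u|\xi^2+|\xi|^3 .$$
By (2.3) and $\sigma_t\le Ca_t$, demand increases $M_3$ by at most $C\Lambda^3\sigma_t^2a_t$. Altogether,
$$\Psi(x_{t+1})-\Psi(x_t)\le\sigma_t^2\Big(C\Lambda^3a_t-\frac{v_t}{Ca_t}\Big).$$

**Summation.** Multiply by the nonincreasing weights $\bar c_t/\sigma_t^2$ and sum over $t$. The left side is nonnegative by summation by parts. Thus
$$\sum_t\bar c_t\frac{v_t}{a_t}\le C\Lambda^3\sum_t\bar c_ta_t.$$
Each $c_t$ is $\bar c_t$-Lipschitz, so the standard deviation of the total cost is at most
$$\sum_t\bar c_t\sqrt{v_t}\le\Big(\sum_t\bar c_t\frac{v_t}{a_t}\Big)^{1/2}\Big(\sum_t\bar c_ta_t\Big)^{1/2}\le C\Lambda^{3/2}\sum_t\bar c_ta_t .$$
Finally, $a_t\le2\,\mathbb E|x_{t+1}|$, and (3.2) completes the proof. ∎

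## H Proof of Theorem 2.4

By Lemma 4.1 and Markov's inequality, each candidate costs at most $(1+\epsilon/4)\mathrm{OPT}$ with probability at least $1/2$. So at least one candidate does, with probability at least $1-\delta/2$.

Condition on the candidates. Condition (2.3) for $q=7$ implies it for $q=3$. By Lemma 4.2 and Chebyshev's inequality, a group average for a candidate $R$ lies within $\epsilon J(R)/8$ of $J(R)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $k$ scores have this accuracy with probability at least $1-\delta/2$.

When both events occur, the returned policy costs at most
$$\frac{1+\epsilon/8}{1-\epsilon/8}\Big(1+\frac\epsilon4\Big)\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.$$
The sample count follows from Theorem 2.2 and $\log(2k/\delta)\le C\log(2/\delta)$. The operation count follows from Lemma 4.1. ∎

## I Proof of Theorem 2.5

**The instance.** Let $h_t=1$, $b_t=b=\kappa-1$ and $x_1=0$. Put
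$$L=bT+1\in[\kappa T/2,\kappa T],\qquad W=\log L\ge4.$$
Let $B_1=W$. For $t\ge2$, let $B_t=W+1/T$ and let $D_t$ be uniform on $[W,W+1/T]$. Write $U_t,V_t$ for the true counterparts of $\hat U_t,\hat V_t$. The function $V_2$ has three properties.

1. *It is constant on $[0,W]$.* Suppose that this holds for $V_{t+1}$, where $t\ge2$. By convexity, $c_t+V_{t+1}$ is minimized at $0$. So $U_t$ has a minimizer in $[W,W+1/T]$. That level is reachable from every $x\in[0,W]$, which proves the property for $V_t$.
2. *$V_2(0)\le1$.* Ordering up to $W+1/T$ costs at most $1/T$ per period.
3. *Its slope is $-b(T-1)$ on $(-\infty,-1)$.* The inventory rises by at most $1/T$ per period. It therefore stays negative, and ordering at full capacity is optimal.

By convexity, there is a measure $\nu$ of mass $L$ on $[-1,0]$ such that
$$c_1(z)+V_2(z)=V_2(0)+z+\int(a-z)^+\,\nu(da)\qquad(z\le W).$$
For any nonnegative $D_1$ with a density, it follows that
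$$U_1'(y)=1-\int\mathbb P[D_1>y-a]\,\nu(da)\qquad(0<y<W).\tag{I.1}$$

Put
$$r=\log\int e^a\,\nu(da)\in[W-1,W],\qquad z_0=r-2\ge1,\qquad \gamma=8\sqrt{\epsilon W}\le1 .$$
The demand $D_1$ has one of the following log-concave densities on $[0,\infty)$:
$$f_0(z)=e^{-z},\qquad f_1(z)=\frac{e^{-z-\gamma(z-z_0)^+}}{K},\qquad K=1-\frac{\gamma e^{-z_0}}{1+\gamma}.$$
Both have hazard rate at least $1$, so $S_1\le\log3$. Since $S_t=1/(2T)$ for $t\ge2$, we have $\max_t\Lambda_t\le3T$.

**The near-optimal orders are disjoint.** Under $f_0$, (I.1) gives $U_1'(y)=1-e^{r-y}$.

Under $f_1$, we have $(1+\gamma)K\ge1$, so $\mathbb P[D_1>z]\le e^{-\gamma-z}$ for $z\ge r-1$. Hence $U_1'(y)\ge1-e^{r-\gamma-y}$ for $r-1\le y<W$.

Under both densities, $\mathrm{OPT}\le U_1(r)\le r+2\le2W$. A $(1+\epsilon)$-optimal policy thus has excess cost at most $2\epsilon W=\gamma^2/32$.

Under $f_0$, any first order $y_1\le r-\gamma/2$ has excess cost at least
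$$\int_0^{\gamma/2}(e^v-1)\,dv\ge\gamma^2/8.$$
Under $f_1$, any first order $y_1\ge r-\gamma/2$ has excess cost at least
$$\int_0^{\gamma/2}(1-e^{-v})\,dv\ge\gamma^2/16.$$
So comparing $y_1$ with $r-\gamma/2$ identifies the density with probability at least $3/4$ in either case.

**The densities are hard to distinguish.** The later demands have the same law in both instances. The two laws of the $N_1$ samples of $D_1$ must therefore be at total variation distance at least $1/2$. Pinsker's inequality gives $N_1\,\mathrm{KL}(f_0\|f_1)\ge1/2$. On the other hand,
$$\mathrm{KL}(f_0\|f_1)=\gamma e^{-z_0}+\log K\le\gamma^2e^{-z_0}\le\frac{64e^3\epsilon W}{L}.$$
Therefore
$$N_1\ge\frac{L}{128e^3\epsilon\log L}\ge\frac{\kappa T}{5200\,\epsilon\log(\kappa T)}.\qquad∎$$
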